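# Tightness Patterns and Global Consistency in Constraint Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Several theorems derive global consistency from strong $k$-consistency using only the scopes of the constraints and bounds on their tightness. We ask for the best theorem of this kind, for networks of arity at most $r$, bounds at most $m$, and $k\ge (m+1)(r-1)+1$. When the tight constraints share one bound and the other constraints may lie anywhere, we give necessary and sufficient conditions for global consistency, and for satisfiability, to be guaranteed. In particular, a spanning tree of tight binary constraints is enough. When all scopes are prescribed, the guarantee of global consistency is decidable for binary networks. It is undecidable for ternary networks, even with bounds at most 4 and any fixed $k\ge 11$. For each $m$, it is also undecidable with the single bound $m$ at arity $\max(4,2m+1)$.

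## 1. Introduction

In a globally consistent network, every consistent instantiation extends to a solution. Much is known about when a fixed level of local consistency has this effect. Freuder (1982) used the width of the constraint graph, Dechter (1992) the sizes of the domains, and van Beek and Dechter (1997) the tightness of the constraints.

Zhang (2004) and Zhang and Yap (2006) showed that only some constraints need be tight. Their *weak tightness* theorem places tight constraints densely and ignores the others. They prove that weak tightness at level 2 takes quadratically many tight binary or ternary constraints. Their *dually adaptive consistency* also uses the positions of the other constraints, and the individual tightness of one constraint per variable. Both results see only where the constraints are and how tight they are. We call this information a *pattern*, and ask:

> For which patterns is every strongly $k$-consistent network globally consistent?

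We work at the level $k\ge(m+1)(r-1)+1$ of the weak tightness theorem. There is a best possible weak tightness theorem. If the tight constraints have a common bound and the others are unrestricted, the answer is given by a simple closure operator (Theorem 1). Once the positions of all constraints are used, the answer depends on the arity. It is computable for binary patterns (Theorem 2) but not for ternary ones (Theorem 3). A single tightness bound also gives undecidability, at a larger arity (Theorem 4). So no checkable condition on topology and tightness covers all the ternary patterns for which local consistency ensures global consistency.

The closure operator extends the root sets that David (1995) used for binary functional constraints. Exact structural results without tightness are known for other questions, namely pairwise consistency of relations (Beeri, Fagin, Maier, & Yannakakis, 1983) and the outcome of *enforcing* consistency (Atserias, Bulatov, & Dalmau, 2007; Greco & Scarcello, 2017). Our networks are already strongly $k$-consistent, and we make no claim about the cost of making them so.

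The undecidability results rest on a theorem of Slobodskoi (1981). Kühne and Yashfe (2022) and Li (2023) used that theorem for problems on entropy, and our encoding of a group by triples follows the Dowling geometries of Kühne and Yashfe. The new difficulty is that, in a locally consistent network, implied constraints must already be expressed by constraints of small arity. We meet it with families of sets that have good intersection properties.

Sections 2 and 3 give the definitions and the basic extension lemma. Section 4 treats complete patterns, Section 5 binary patterns, and Section 6 undecidability. Section 7 concludes.

## 2. Preliminaries

A network has a set $V$ of $n$ variables with finite domains, and at most one constraint on each nonempty set of variables. An instantiation of $Y\subseteq V$ is *consistent* if it satisfies the constraints whose variables all lie in $Y$. To *extend* it always means to extend it consistently. A value is *admissible* if it satisfies the unary constraint on its variable, if there is one. We write $[k]=\{1,\dots,k\}$.

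A network is *strongly $k$-consistent* if every consistent instantiation of fewer than $k$ variables extends to any further variable. It is *globally consistent* if it is strongly $n$-consistent. Given a constraint and values for all its variables but one, the *extension set* consists of the values of the last variable that satisfy the constraint. The constraint is *properly $m$-tight* if all its extension sets have at most $m$ elements.

**Definition 1.** A *pattern* is a family of nonempty subsets of $V$, called *scopes*, each with a *label* in $\{1,2,\dots,\infty\}$. A scope with a finite label is *tight*. A network *conforms* to the pattern if its constraints, which may be universal, are on exactly these scopes, and the constraint on each scope with finite label $j$ is properly $j$-tight.

**Definition 2.** A pattern is *$k$-safe* if every strongly $k$-consistent network conforming to it is globally consistent. It is *$k$-solvable* if every such network has a solution.

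Throughout, scopes have at most $r$ variables, finite labels are at most $m$, and
$$r\ge 2,\qquad m\ge1,\qquad k\ge (m+1)(r-1)+1. \tag{1}$$

## 3. Set Intersection and Closure

We use the following intersection property (Zhang & Yap, 2006, Lemma 2).

**Lemma 1.** Let $E_0,\dots,E_l$ be finite sets with $|E_0|\le m$. If $E_0$ shares an element with every choice of at most $m$ of the other sets, then all the sets share an element.

**Definition 3.** A set $Y\subseteq V$ is *closed* if no tight scope has exactly one variable outside $Y$. The *closure* $\mathrm{cl}(Y)$ is obtained from $Y$ by repeatedly adding such a variable. It is the least closed superset of $Y$.

**Lemma 2 (Extension).** In a strongly $k$-consistent conforming network, every consistent instantiation of $Y$ extends to $\mathrm{cl}(Y)$. The values of the variables that can be reached using only scopes with label 1 are uniquely determined.

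**Proof.** Let $x$ be the only variable of a tight scope outside $Y$. Consider the constraints on $x$ whose other variables lie in $Y$. The tight one and any $m$ others involve at most $(m+1)(r-1)<k$ variables of $Y$, so their extension sets intersect. By Lemma 1 all the extension sets intersect. A label 1 leaves only one choice for $x$. Now repeat. □

This single step is the argument of Zhang and Yap. Their theorem asks that it be available for every $x$, whereas one $x$ at a time is enough.

## 4. Consistency on Complete Patterns

A pattern is *complete* if every nonempty set of at most $r$ variables is a scope and every label is $m$ or $\infty$. Such a pattern prescribes the tight constraints and nothing else.

**Theorem 1.** Consider a complete pattern, and assume (1).

- (a) It is $k$-solvable iff some set of at most $k$ variables has closure $V$.
- (b) For $m\ge2$, it is $k$-safe iff every set of $k$ variables has closure $V$.
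- (c) For $m=1$, it is $k$-safe iff every closed set other than $V$ is the closure of fewer than $k$ variables.

Sufficiency in (a) is essentially contained in the theorem on dually adaptive consistency. For necessity we adapt the parity constraints of Tseitin (1968) in (a), and the relations of Armstrong (1974) in (c).

**Proof.** (a) Any set of at most $k$ variables has a consistent instantiation, so sufficiency follows from Lemma 2.

Suppose no such set has closure $V$. Let $F_1,\dots,F_N$ be the closed sets other than $V$, and put $J(Y)=\{j: Y\not\subseteq F_j\}$. Place an unknown bit on each edge of the complete graph on $[N]$. Equation $j$ says that the bits at vertex $j$ have odd sum if $j=1$, and even sum otherwise. A value of $x$ is an assignment to the edges meeting $J(\{x\})$ that satisfies the equations in $J(\{x\})$. Each constraint says that its variables agree on common edges.

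If $x$ belongs to a tight scope $S$, then $J(\{x\})\subseteq J(S-x)$ because each $F_j$ is closed. So the constraint on $S$ is properly 1-tight. Next let $|Y\cup\{x\}|\le k$. Some $j$ lies outside $J(Y\cup\{x\})$, and each new equation $i\in J(\{x\})-J(Y)$ can be satisfied by choosing the bit on the edge $ij$ last. So the network is strongly $k$-consistent. A solution would satisfy all $N$ equations, whose sum is $0=1$.

(b) For sufficiency, extend a consistent instantiation until it has at least $k$ variables, and apply Lemma 2.

Conversely, let a closed set $F\ne V$ contain distinct variables $y_1,\dots,y_k$. Give the variables in $F$ the domain $\{0,1\}$, and the others the domain $[k]$. Require the variables outside $F$ to be equal, and to differ from $i$ when $y_i=1$. Each scope receives the requirements on its own variables. A tight scope has either no variable or at least two variables outside $F$, so its constraint is properly 2-tight.

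Any consistent instantiation extends to a variable of $F$ by the value 0. If it has fewer than $k$ variables, it extends outside $F$ by copying a value, or else by choosing an $i$ with $y_i$ uninstantiated. But $y_1=\dots=y_k=1$ extends to no solution.

(c) For sufficiency, extend a consistent instantiation to an instantiation $\bar a$ of a closed set $F$. If $x\notin F$, write $F=\mathrm{cl}(Z)$ with $|Z|<k$. Extend $\bar a|_Z$ to $x$ and then to $F$. By uniqueness, the result extends $\bar a$. Repeating this gives a solution.

Conversely, let $F\neq V$ be closed and not the closure of fewer than $k$ variables. For each $G=\mathrm{cl}(Z)$ with $Z\subseteq F$ and $|Z|<k$, let $t_G$ be the tuple with value 0 on $G$ and a new value, the symbol $G$, elsewhere. Take the projections of these tuples as domains and constraints. Two distinct tuples agree exactly on the closed set $G\cap G'$, so the constraints on tight scopes are properly 1-tight.

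A consistent instantiation containing the value $G$ is part of $t_G$, by the binary constraints. An all-zero instantiation of $Z$, with $|Z|<k$, has $Z\subseteq F$ and is part of $t_{\mathrm{cl}(Z)}$. So the network is strongly $k$-consistent. The all-zero instantiation of $F$ is consistent because $r<k$. But every solution is nonzero outside $F$, so it is some $t_G$, and $G\ne F$. □

**Corollary 1.** Assume (1) and $n>k$. A pattern whose tight scopes include the $n-1$ edges of a spanning tree is $k$-safe. A complete pattern with fewer than $n-k$ tight scopes is not even $k$-solvable.

**Proof.** In the first case any one variable has closure $V$. In the second, each tight scope adds at most one variable to a closure. □

**Example 1.** Let the tight scopes of a complete pattern be the edges of two disjoint paths that cover $V$, each with at least $k$ variables. The pattern is $k$-solvable. It is $k$-safe for $m=1$, but not for $m\ge2$.

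## 5. Consistency on Binary Patterns

From now on, patterns need not be complete. A missing scope is informative, since it makes combinations of values consistent that could otherwise be forbidden. For binary patterns its effect can be bounded.

**Theorem 2.** Let $r=2$ and $k\ge m+2$. If a pattern is not $k$-safe, it has a counterexample whose domains have at most $\max(n,m^{2n})$ values. Hence $k$-safety of binary patterns is decidable.

**Proof.** Take any counterexample. Let $\bar a$ be a maximal consistent instantiation that is not a solution, on a set $Z$. By Lemma 2, $Z$ is closed. Choose $x\notin Z$, and let $K$ be its component in the graph of tight binary scopes. Then $K$ is disjoint from $Z$ and carries no tight unary scope.

Call $Y\subseteq Z$ *blocking* if $\bar a|_Y$ does not extend to $x$. By Lemma 2, this notion is the same for every $x\in K$. Fix a minimal blocking set $Y$. Then $|Y|\ge k$. By minimality, each $y\in Y$ forms a scope with every variable of $K$. It also has at least two admissible values, since otherwise 2-consistency would make it redundant.

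The *class* of $y$ is its component in the graph of binary scopes with label 1. By Lemma 2, the value of one member of a class determines the others. So the members of $Y$ lie in distinct classes, and replacing $y$ by a classmate gives another minimal blocking set. Every classmate therefore has the two properties just noted. Also, any two classmates form a scope, since otherwise mismatched values would be consistent.

*(Shrinking outside $K$)* Keep the network on $K$. Give the members of the classes of $Y$ the domain $\{0,1\}$, and make classmates equal. Give all remaining variables a single value. For a class member $y'$, let $y'=0$ allow every value in $K$, and let $y'=1$ allow what $\bar a(y')$ allowed. All other constraints are universal. This network conforms to the pattern.

The value 1 allows the same admissible values in $K$ for all classmates, by Lemma 2. So an instantiation extends to a class member by copying a classmate, or else by 0. An instantiation of fewer than $k$ variables extends to a variable of $K$ by the original $k$-consistency. Setting all of $Y$ to 1 is consistent and extends to no solution.

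*(Shrinking $K$)* Suppose every two variables of $K$ form a scope. Give them the domain $Y$, make them equal, and let the value 1 in the class of $y$ forbid just the value $y$. Since $|Y|\ge k$, this is again a counterexample.

Otherwise some $x',x''\in K$ form no scope. A value of any variable of $K$ occurs in at most $m^{|K|-1}$ consistent instantiations of $K$. Fix an admissible value of $x'$. Every admissible value of $x''$ is consistent with it, and the pair extends to $K$. So $x''$ has at most $m^{|K|-1}$ admissible values, and $K$ has at most $m^{2|K|-2}$ consistent instantiations. Every admissible value in $K$ occurs in one of these, and the other values can be deleted. □

## 6. Undecidability on Nonbinary Patterns

### 6.1 Triangle Systems

Subscripts $d\in\{1,2,3\}$ are read modulo 3.

**Definition 4.** A *triangle system* consists of disjoint finite sets $E_1,E_2,E_3$ of *symbols*, a set of *triples* in $E_1\times E_2\times E_3$, and two distinct symbols $f,f'\in E_1$. The incidence graph of symbols and triples is connected, and two distinct triples share at most one symbol. The system is *separable* if some map $g$ from the symbols to a finite group has $g(e_1)g(e_2)g(e_3)=1$ for every triple and $g(f)\ne g(f')$.

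**Lemma 3.** Separability is undecidable.

**Proof.** It is undecidable whether a word in a finitely presented group is nontrivial in some finite quotient (Slobodskoi, 1981; see Bridson & Wilton, 2015, Theorem 2.1). By adding generators, we may assume that the word is a generator, that there is a generator $1$, and that each generator $s$ has an inverse generator $\bar s$. We may also assume that all relators are products of three generators, and that they include $111$ and all orderings of $s,\bar s,1$.

Let $E_d$ consist of copies $s_d$ of the generators. Each relator $ss's''$ gives a triple $(s_1,s'_2,s''_3)$. Let $f,f'$ be the first copies of the word and of $1$. A finite quotient in which the word survives gives a map $g$ as required.

Conversely, given $g$, replace $g(e)$ for $e\in E_d$ by $h_d^{-1}g(e)h_{d+1}$, choosing the $h_d$ so that all copies of $1$ map to the identity. Then $g(s_i)=g(\bar s_j)^{-1}$ for $i\ne j$. So the copies of each generator agree, and they define a homomorphism in which the word survives.

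Finally, while two triples agree in two positions, identify their remaining symbols. This does not change the answer, which is negative if $f$ and $f'$ become identified. □

### 6.2 Ternary Patterns

**Theorem 3.** Fix $k\ge11$. Both $k$-safety and $k$-solvability are undecidable for patterns of arity 3 with finite labels at most 4. This holds even if the labels 2, 3 and 4 occur only on unary scopes.

From a triangle system we construct patterns $\mathcal P$ and $\mathcal P'$. They contain $N$ Boolean variables, where $2^{N-1}<k\le2^N$. These can all take two values only if the system is separable. Otherwise a certain variable $w$ has fewer than $k$ admissible values, and Lemma 1 applies to it.

**Cells.** The *nodes* are three new objects $v_1,v_2,v_3$, the symbols, and the triples. Each node has a *position* in the cube $\{0,1\}^3$, written as a subset of $\{1,2,3\}$. The position of $v_d$ is $\{d\}$, that of a symbol in $E_d$ is $\{d,d+1\}$, and that of a triple is $\{1,2,3\}$.

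Each triple $\rho=(e_1,e_2,e_3)$ gives three *cells* $\{v_d,e_d,\rho,e_{d-1}\}$. This is the usual subdivision of a triangle into squares. There are two further cells, $\tau=\{v_1,f,v_2\}$ and $\tau'=\{v_1,f',v_2\}$. A *link* is a pair of nodes of one cell at adjacent positions. Since two triples share at most one symbol, we have:

(∗) Two distinct cells share at most one node or exactly one link, except that $\tau\cap\tau'=\{v_1,v_2\}$.

**Attributes.** The *attributes* are:

- the *bits* $b_1,\dots,b_N$, whose set we denote by $\mathbf b$;
- the *guards* $q_{ijh}$, for distinct $i,j\in\{1,2,3\}$ and $h\in\{0,1\}$;
- one attribute $p_\sigma$ for each cell $\sigma$;
- two more attributes $w$ and $z$.

If $\varepsilon$ is the edge of the cube on which $u_j=h$ and $u_l=h'$, where $\{i,j,l\}=\{1,2,3\}$, put $Q_\varepsilon=\{q_{ijh},q_{ilh'}\}$. Attributes are *derived* from others by the following rules.

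- (R1) $b_i,b_j\to q_{ijh}$; $\ q_{ijh}\to b_j$; $\ q_{ij0},q_{ij1}\to b_i$.
- (R2) $\mathbf b,p_\sigma\to p_{\sigma'}$ for all cells $\sigma,\sigma'$.
- (R3) $Q_\varepsilon,p_\sigma\to p_{\sigma'}$ whenever $\sigma$ and $\sigma'$ share a link positioned on $\varepsilon$.
- (R4) $p_\tau,p_{\tau'}\to b_1,b_2,b_3$.
- (R5) $\mathbf b,z\to w$; $\ z\to p_\tau$; $\ \mathbf b,w,p_\tau\to z$.

**Variables and scopes.** For each nonempty set $A$ of attributes there are two *core* variables $x_A$ and $x'_A$. The name of an attribute also denotes the unprimed variable of its singleton. There are $k$ further variables $y_1,\dots,y_k$, the *probes*.

A variable is *$p$-free* if it is a probe or its attributes include neither $z$ nor any $p_\sigma$. It is *$w$-free* if it is a probe or its attributes include neither $z$ nor $w$. The scopes of $\mathcal P$ are all nonempty sets of at most three variables, except the following sets of size two or three:

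- (O1) sets consisting of bits;
- (O2) sets consisting of one $p_\sigma$ and $p$-free variables;
- (O3) the set $\{w,z\}$;
- (O4) sets consisting of $w$ and $w$-free variables, other than the pairs $\{w,y_i\}$;
- (O5) sets containing two or more probes.

The pattern $\mathcal P'$ has, in addition, the pairs of probes as scopes.

**Labels.** A scope of two or three core variables has label 1 if the attributes of each member can be derived from those of the other members. Each bit has unary label 2, and each guard has unary label 3. The variable $x_{\{q_{ij0},q_{lj1}\}}$ has unary label 4 whenever $\{i,j,l\}=\{1,2,3\}$. All other labels are $\infty$.

No set omitted by (O1)–(O5) qualifies for label 1. So $\{x_A,x'_A\}$, $\{x_A,x_{A'},x_{A\cup A'}\}$, and $\{x_A,x'_A,x_{A'}\}$ with $A'$ derivable from $A$, all have label 1 when their members are distinct. Consequently, from any set of core variables, scopes with label 1 reach all core variables with derivable attributes. By Lemma 2, the rules then hold as functional dependencies. Note also that $\mathrm{cl}(\emptyset)$ contains the bits.

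**Lemma 4.** If the system is not separable, then $\mathcal P$ is $k$-safe and $\mathcal P'$ is $k$-solvable.

**Proof.** Take a strongly $k$-consistent network conforming to either pattern.

*Step 1. Some bit has only one admissible value.* Suppose each has two. Let $\mathcal O$ be the set of consistent instantiations of all the $w$-free core variables. By (O1), (O2) and Lemma 2, every choice of admissible values for the bits and one $p_\sigma$ extends to a member of $\mathcal O$. By (R1) and (R2), this member is unique.

On $\mathcal O$, the guard $q_{ijh}$ is a function of $(b_i,b_j)$ that determines $b_j$ and takes at most three values. So it *merges* the two values of $b_i$ at some value of $b_j$. Since $q_{ij0}$ and $q_{ij1}$ together determine $b_i$, each merges at exactly one value of $b_j$, and these values differ. If $q_{ij0}$ and $q_{lj1}$ merged at the same value, they would jointly take five values, contrary to the label 4. We can therefore name the values of the bits 0 and 1 so that every $q_{ijh}$ merges at $b_j=h$.

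For $u\in\{0,1\}^3$, let $\mathcal O_u$ consist of the members of $\mathcal O$ whose bits are $(u,0,\dots,0)$. For nodes $\alpha,\beta$ of a cell $\sigma$, at positions $u,u'$, let $T_\sigma(\alpha,\beta)$ be the bijection $\mathcal O_u\to\mathcal O_{u'}$ that preserves $p_\sigma$. We compose maps from left to right, so $T_\sigma(\alpha,\beta)T_\sigma(\beta,\beta')=T_\sigma(\alpha,\beta')$.

Members of $\mathcal O$ over the two ends of an edge $\varepsilon$ agree on $Q_\varepsilon$. By (R3), the bijection along a link does not depend on the cell, and we denote it by $T$. For $e\in E_d$, put
$$g(e)=T(v_d,e)\,T(e,v_{d+1}).$$
For a triple $\rho=(e_1,e_2,e_3)$, its three cells give
$$T(e_{d-1},v_d)\,T(v_d,e_d)=T(e_{d-1},\rho)\,T(\rho,e_d).$$
Hence
$$g(e_1)g(e_2)g(e_3)=T(v_1,e_1)\,T(e_1,\rho)\,T(\rho,e_3)\,T(e_3,v_1),$$
which goes once around a cell and is the identity.

Also $g(f)=T_\tau(v_1,v_2)$ and $g(f')=T_{\tau'}(v_1,v_2)$. If these were equal, two members of $\mathcal O$ would agree on $p_\tau$ and $p_{\tau'}$ but not on $b_1$, contrary to (R4). Identify the three sets $\mathcal O_{\{d\}}$ by arbitrary bijections. Then $g$ takes values in a finite symmetric group and separates the system, a contradiction.

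*Step 2. The variable $w$ has fewer than $k$ admissible values.* Fix an admissible value of $z$. By (O3) and Lemma 2, it extends, together with any admissible value of $w$, to the whole core. By (R5), the bits then determine the value of $w$. By Step 1 there are at most $2^{N-1}<k$ possibilities.

*Step 3. Every consistent instantiation extends to the core.* Add core variables as long as possible, reaching an instantiation of a closed set $Z$. Not all variables of $Z$ are $p$-free, since otherwise (O2) would allow $p_\tau$ to be added. So $Z$ contains all $w$-free core variables.

If some variable of $Z$ is not $w$-free, then by (R5) $Z$ contains the whole core. Otherwise, by (O4), the only constraints relevant to adding $w$ are unary or on pairs $\{w,y_i\}$. By $k$-consistency, any $k-1$ of their extension sets share an admissible value. By Step 2 and Lemma 1, $w$ can be added, a contradiction.

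*Step 4.* For $\mathcal P'$, instantiate the $k$ probes and apply Step 3. This gives a solution.

For $\mathcal P$, it remains to extend an instantiation covering the core to a missing probe $y$. By (O5), the other probes are irrelevant. Let $A$ be the set of all attributes. Extend the given value of $x_A$ to $y$, and then to the core. By uniqueness, this recovers the given core values, so they are consistent with the chosen value of $y$. □

**Lemma 5.** If the system is separable, then $\mathcal P$ is not $k$-safe and $\mathcal P'$ is not $k$-solvable.

**Proof.** Let $g$ be a separating map into a finite group $\Gamma$.

*Step 1. A set of points satisfying the rules.* Give each node $\alpha$ of a cell $\sigma$ a weight $\ell_\sigma(\alpha)\in\Gamma$. In the cells of $\rho=(e_1,e_2,e_3)$, the nodes $v_1,e_1,\rho$ have weight 1, the nodes $v_2,e_2$ have weight $g(e_1)$, and the nodes $v_3,e_3$ have weight $g(e_1)g(e_2)$. The node $v_2$ has weight $g(f)$ in $\tau$ and $g(f')$ in $\tau'$, and the other nodes of these two cells have weight 1.

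Along a link, $\ell_\sigma(\alpha)^{-1}\ell_\sigma(\beta)$ does not depend on $\sigma$. It is 1 from $v_d$ to $e\in E_d$, and $g(e)$ from $e$ to $v_{d+1}$. A link through $\rho$ lies only in cells of $\rho$.

Fill the unoccupied positions of each cell with new private nodes of weight 1. Let $H$ be the $\mathbb F_2$-vector space whose basis is the set of all nodes. Put $G=\Gamma\times H$ and $B=\mathbb F_2^N$. For $u\in B$, let $\psi_\sigma(u)=(\ell_\sigma(\alpha),\alpha)\in G$, where $\alpha$ is the node of $\sigma$ at position $(u_1,u_2,u_3)$.

For $\sigma\ne\sigma'$, consider $\delta=\psi_\sigma\psi_{\sigma'}^{-1}$ as a function on $\{0,1\}^3$. Its $H$-component is zero at the shared nodes, and elsewhere determines the position. Its $\Gamma$-component is the same at both ends of a shared link. For $\tau,\tau'$, it differs at $v_1$ and $v_2$. By (∗) we obtain:

(∗∗) The level sets of $\delta$ are single vertices, except that a shared link gives a level set equal to its edge.

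A *point* is a triple $(u,\gamma,\omega)\in B\times G\times B$. Its attributes have the values
$$b_i=u_i,\qquad p_\sigma=\gamma\,\psi_\sigma(u)^{-1},\qquad w=\omega,\qquad z=(p_\tau,\ u+\omega),$$
$$q_{ijh}=u_j\ \text{ if } u_j=h,\qquad q_{ijh}=(u_j,u_i)\ \text{ otherwise}.$$
The value of $x_A$ or $x'_A$ is the tuple of values of the attributes in $A$.

All the rules hold as functional dependencies on the points. For (R3) and (R4), use (∗∗), the identity $p_{\sigma'}=p_\sigma\,\delta(u)$, and the fact that two distinct vertices of the cube agree on $Q_\varepsilon$ only if they are the ends of $\varepsilon$. The variables with unary labels 2, 3 and 4 take that many values.

*Step 2. An intersection property.* A *block* is the set of points at which one core variable has a given value. We claim that a nonempty family of blocks has a common point whenever every three of them, not necessarily distinct, do. We use the fact that pairwise intersecting subcubes of $B$ have a common point, as is seen one coordinate at a time.

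Suppose a block $C$ of the family fixes $z$. The set of points with this value of $z$ is mapped bijectively onto $B$ by $u$. Within this set, fixing any attribute gives a subcube or the empty set. For $p_\sigma$ this follows from (∗∗), and for the other attributes it is immediate. So the traces of the blocks on $C$ are pairwise intersecting subcubes, and they have a common point.

Suppose no block fixes $z$. Then each block is the product of a subset of $B\times G$ with either one value or all values of $\omega$. The second factors have a common element. If some block fixes a $p_\sigma$, the preceding argument applies to the first factors, within the copy of $B$ on which $p_\sigma$ has that value. Otherwise each first factor is a subcube times $G$. This proves the claim.

*Step 3. The networks.* The domain of a core variable is its set of values on the points. The domain of $y_i$ is $\{*,(0,i)\}$ for $\mathcal P$, where $0\in B$, and is $B\times[k]$ for $\mathcal P'$. Fix a surjection $\chi:B\to[k]$. A point *fits* the probe value $(u',c)$ if $u=u'$ and $\chi(\omega)\ne c$. Every point fits $*$.

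Constrain every set of at most three variables that contains at most one probe. An instantiation is allowed if some point has its core values and fits its probe value. For $\mathcal P'$, also require any two probes to have equal first components and different second components. For $\mathcal P$, this holds automatically of the values other than $*$.

Each constraint on a set of type (O1)–(O4) is implied by those on its proper subsets. Those of types (O1) and (O3) are universal. For (O2), the $p$-free variables do not depend on $\gamma$, which can be chosen to give $p_\sigma$ any value. For (O4), the $w$-free core variables do not depend on $\omega$, and the condition on $\omega$ is checked by $\{w,y_i\}$. Deleting these constraints therefore leaves the consistent instantiations unchanged. By Step 1, the resulting networks conform to the patterns.

*Step 4. Strong $k$-consistency.* Let $\bar a$ be a consistent instantiation of fewer than $k$ variables. Take the blocks of its core values. If it has probe values other than $*$, they have a common first component $u'$, and we add the block $u=u'$. The constraints say that every three of these blocks intersect. By Step 2, some point $s$ lies in all of them.

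We can choose $s$ to fit all probe values of $\bar a$. Suppose there is one other than $*$. If a core variable of $\bar a$ has attribute $w$ or $z$, then its value and $u'$ determine $\omega$, and its constraints with the probes show that $s$ fits. Otherwise we may change $\omega$ so that $\chi(\omega)$ avoids the fewer than $k$ second components.

The point $s$ extends $\bar a$ to any core variable. A new probe takes the value $*$ for $\mathcal P$. For $\mathcal P'$ it takes $(u(s),c)$, where $c$ differs from the second components in $\bar a$ and, if $\bar a$ has a core variable, from $\chi(\omega(s))$. At most $k-1$ choices of $c$ are excluded.

*Step 5.* For $\mathcal P$, the instantiation $y_i=(0,i)$, $i\in[k]$, is consistent and leaves no value for $w$. For $\mathcal P'$, every consistent instantiation of all the probes uses all $k$ second components, and also leaves no value for $w$. □

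Theorem 3 follows from Lemmas 3, 4 and 5.

### 6.3 Patterns with a Single Tightness Bound

Theorem 3 uses different labels on different scopes. At a larger arity one label is enough.

**Theorem 4.** Fix $m\ge1$, let $r=\max(4,2m+1)$, and fix $k$ satisfying (1). Then $k$-safety is undecidable for patterns of arity at most $r$ whose finite labels all equal $m$.

**Proof for $m\ge2$.** Take a triangle system. Let $\Lambda=[m+1]\times[m]\times[k]$, and write its elements as $\lambda=(b,j,c)$. There is a probe for each $\lambda$, which we also denote by $\lambda$. The core variables are $P_\rho$ for each triple, $L_e$ for each symbol, and two more, $U$ and $U'$.

Each core variable other than $U'$ has a partition of $\Lambda$ into *parts*.

- A part of $P_\rho$ fixes $j$ and $c$.
- A part of $L_e$, for $e\in E_d$, fixes $c$ and fixes $b$ up to identifying $d$ with $d+1$ (modulo 3).
- The parts of $U$ are singletons.

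Each part of $P_\rho$ meets exactly $m$ parts of $L_e$, and conversely.

The scopes are the single probes and the sets of size at most $r$ that contain a core variable, with two restrictions. If the only core variable is some $x\ne U'$, the set of probes must be empty or a part of $x$. If the core variables are exactly $L_f$ and $L_{f'}$, the set of probes must be empty or of the form $\{b\}\times[m]\times\{c\}$.

The label $m$ is put on the single probes, on $\{P_\rho,L_e\}$ for $e\in\rho$, and on $\{L_f,U'\}$, $\{U',U\}$ and $\{L_f,L_{f'},U\}$. All other labels are $\infty$. We show that this pattern is not $k$-safe iff the system is separable.

*(Group to Network)* Let $g$ separate the system in $\Gamma$. A point is now a pair $(\lambda,\gamma)\in\Lambda\times\Gamma$, lying *over* $\lambda$. For $\rho=(e_1,e_2,e_3)$, put $\ell_\rho(2)=g(e_1)$ and $\ell_\rho(3)=g(e_1)g(e_2)$. For $e\in E_d$, put $\ell_e(d+1)=g(e)$. All other values of $\ell_\rho$ and $\ell_e$ on $[m+1]$ are 1.

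At a point, $P_\rho$ records the part of $\lambda$ and $\gamma\,\ell_\rho(b)^{-1}$. Likewise $L_e$ records the part of $\lambda$ and $\gamma\,\ell_e(b)^{-1}$. The variable $U$ records the point, and $U'$ records $(b,c,\gamma)$. Define blocks as before. Every block has at most $2m$ points, and a block of $x\ne U'$ lies bijectively over a part of $x$.

Probes have domain $\{0,1\}$, and the value 1 forbids the points over the probe. A constraint allows an instantiation if some point that it does not forbid has its core values.

For $e\in\rho\cap E_d$, the two points of a $P_\rho$-block with $b=d$ and $b=d+1$ lie in one $L_e$-block. So each $P_\rho$-block meets $m$ blocks of $L_e$, and conversely. Since $g(f)\ne g(f')$, blocks of $L_f$ and $L_{f'}$ that meet do so in $m$ points, over a set $\{b\}\times[m]\times\{c\}$. The remaining tightness bounds are immediate, so the network conforms.

Consider an instantiation that has a core variable, and let $I$ be the intersection of its blocks. Choose a minimal nonempty set $C$ of its core variables whose blocks already have intersection $I$. Each block after the first removes a point, so $|C|+|I|\le2m+1$. Thus $C$ and the probes under $I$ form a scope. If the instantiation is consistent, it follows that some point of $I$ is not forbidden.

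Such a point extends the instantiation to any core variable. Fewer than $k$ probes on their own also leave a point unforbidden, and a new probe can always take the value 0. So the network is strongly $k$-consistent. Setting all probes to 1 is consistent and extends to no solution.

*(Network to Group)* Take a counterexample, and a maximal consistent instantiation $\bar a$ that is not a solution. All probes lie in $\mathrm{cl}(\emptyset)$, and any core variable has closure $V$. So $\bar a$ instantiates exactly the probes. Choose a minimal $Y\subseteq\Lambda$ such that $\bar a|_Y$ extends to no solution. By Lemma 2, it extends to no core variable.

For $\lambda\in Y$ and a core variable $x\ne U'$, let $D_x(\lambda)$ be the set of values of $x$ consistent with $\bar a|_{Y-\lambda}$. These are exactly the values of $x$ in solutions extending $\bar a|_{Y-\lambda}$, so there is at least one. Together with $\bar a|_Y$, such a value violates exactly one constraint, namely that on $x$ and its part containing $\lambda$. Hence this part lies in $Y$, the set $D_x(\lambda)$ depends only on the part, and different parts give disjoint sets. In particular, $Y$ contains $[m+1]\times[m]\times\{c\}$ for some $c$. We work within this set.

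Let $e\in\rho$, and take a value in $D_{P_\rho}(\lambda)$. For every $\lambda'$ in the same part of $P_\rho$, it is compatible with a value in $D_{L_e}(\lambda')$. These $\lambda'$ range over $m$ parts of $L_e$, so by tightness it is compatible with exactly one value for each part. The same holds with the roles exchanged. Thus the constraint on $\{P_\rho,L_e\}$ restricts to a bijection $D_{P_\rho}(\lambda)\to D_{L_e}(\lambda)$.

Put $\lambda_d=(d,1,c)$. Let $F_d$ consist of the solutions extending $\bar a|_{Y-\lambda_d}$, restricted to the variables $P_\rho$ and $L_e$. As the system is connected, evaluation at any such variable $x$ is a bijection $F_d\to D_x(\lambda_d)$.

For $e\in E_d$, let $g(e):F_d\to F_{d+1}$ be the bijection that preserves $L_e$. If $e\in\rho$, it also preserves $P_\rho$. So $g(e_1)g(e_2)g(e_3)$ is the identity for every triple.

Suppose $g(f)=g(f')$. Then one pair of values of $L_f,L_{f'}$ is consistent with both $\bar a|_{Y-\lambda_1}$ and $\bar a|_{Y-\lambda_2}$. Consider a scope whose core variables form a nonempty subset of $\{L_f,L_{f'}\}$. If it contains a probe $(b,j,c)$, it contains $(b,1,c)$. So the pair is consistent with $\bar a|_{Y-\lambda}$ for all $2m$ elements $\lambda\in\{1,2\}\times[m]\times\{c\}$. Extending to solutions gives $2m$ distinct values of $U$ compatible with the pair, contrary to the label on $\{L_f,L_{f'},U\}$. Hence $g(f)\ne g(f')$, and identifying the three sets $F_d$ separates the system. □

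**Proof for $m=1$.** It is undecidable whether a matroid of rank 3 is entropic (Kühne & Yashfe, 2022, Theorem 1.2, whose instances are generalized Dowling geometries of rank 3). Loops can be deleted, and a disconnected loopless matroid of rank 3 is linear, so we may assume the matroid is connected. Let $E$ be its ground set. It is then entropic iff, for some finite $Q$ with $|Q|\ge2$, there is a code in $Q^E$ whose projection on each $A\subseteq E$ has $|Q|^{\mathrm{rank}(A)}$ words (Matúš, 1999).

Take as variables $E$ and $k$ probes. The scopes are the circuits, with label 1, and the sets $I\cup\{y_i\}$ for nonempty independent $I$, with label $\infty$.

In a strongly $k$-consistent conforming network, every instantiation of an independent set is consistent. It extends to $E$ and determines the values on its span. Fixing all but two variables of a circuit gives a bijection between the domains of those two, so all domains in $E$ have the same size $q$. If $q\ge2$, the consistent instantiations of $E$ form a code as above. If $q=1$, any value of a probe extends to a basis and then to the unique instantiation of $E$. Every instantiation is then a solution.

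Conversely, take a code, and pass to a power so that there is a surjection $\chi:Q\to[k]$. Fix $e_0\in E$. Let the probes be Boolean, with $y_i=1$ forbidding the words whose value at $e_0$ is mapped to $i$ by $\chi$. Define the constraints from the unforbidden words as before.

Consider a consistent instantiation of $A\subseteq E$ and fewer than $k$ probes, and let $I$ be a basis of $A$. By the circuits, any word agreeing with it on $I$ agrees with it on $A$. If $I$ spans $e_0$, the scopes $I\cup\{y_i\}$ show that such a word is not forbidden. Otherwise its value at $e_0$ can be chosen so that it is not forbidden. So the network is strongly $k$-consistent, while setting all probes to 1 extends to no solution. □

**Corollary 2.** In the settings of Theorems 3 and 4, the $k$-safe patterns are not recursively enumerable. No computable function of the pattern bounds the domain size of a smallest counterexample.

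**Proof.** The patterns that are not $k$-safe can be enumerated by searching through finite networks. Either an enumeration of the safe patterns or a computable bound would therefore decide $k$-safety. □

## 7. Conclusion

At the level of consistency (1), the information used by weak tightness can be exploited completely. Closure under the tight scopes gives the exact condition, and the number of tight constraints needed is between $n-k$ and $n-1$. The richer information used by dually adaptive consistency, namely all scopes with their individual tightness, gives a decidable question about global consistency for binary networks. From arity three on, every checkable sufficient condition must miss infinitely many safe patterns.

Two cases are not settled here. One is whether $k$-solvability is decidable for binary patterns. The other is whether $k$-safety is decidable for ternary patterns with a single finite label.

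## References

Armstrong, W. W. (1974). Dependency structures of data base relationships. In *Proc. IFIP Congress*.

Atserias, A., Bulatov, A., & Dalmau, V. (2007). On the power of $k$-consistency. In *Proc. ICALP*.

Beeri, C., Fagin, R., Maier, D., & Yannakakis, M. (1983). On the desirability of acyclic database schemes. *Journal of the ACM, 30*.

Bridson, M. R., & Wilton, H. (2015). The triviality problem for profinite completions. *Inventiones Mathematicae, 202*.

David, P. (1995). Using pivot consistency to decompose and solve functional CSPs. *Journal of Artificial Intelligence Research, 2*.

Dechter, R. (1992). From local to global consistency. *Artificial Intelligence, 55*.

Freuder, E. C. (1982). A sufficient condition for backtrack-free search. *Journal of the ACM, 29*.

Greco, G., & Scarcello, F. (2017). The power of local consistency in conjunctive queries and constraint satisfaction problems. *SIAM Journal on Computing, 46*.

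Kühne, L., & Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory, 69*.

Matúš, F. (1999). Matroid representations by partitions. *Discrete Mathematics, 203*.

Slobodskoi, A. M. (1981). Undecidability of the universal theory of finite groups. *Algebra and Logic, 20*.

Tseitin, G. S. (1968). On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*.

van Beek, P., & Dechter, R. (1997). Constraint tightness and looseness versus local and global consistency. *Journal of the ACM, 44*.

Zhang, Y. (2004). On tightness of constraints. In *Proc. CP*.

Zhang, Y., & Yap, R. H. C. (2006). Set intersection and consistency in constraint networks. *Journal of Artificial Intelligence Research, 27*, 441–464.
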